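# Learning to Prune and to Forget: Competing with Every Small Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

A solver that is run on many related inputs can often be confined to a small part of its search space. Alabi et al. (2019) showed how to learn this part online. Their benchmark is the set $S^*$ needed to answer every input correctly. By solving a $p$ fraction of the inputs in full, they make at most $|S^*|/p$ expected mistakes and otherwise search at most $|S^*|$ elements. However, a vanishing fraction of unusual inputs can make $S^*$ the entire space.

In the same model, we give an efficient algorithm that competes with every pruning $S$ of size at most $k$, including prunings that are sometimes wrong. For any $\varepsilon\ge0$, its own pruning has expected size at most $(1+\varepsilon)k$, and its expected number of mistakes exceeds that of $S$ by at most
$$\frac{r(S)}{p}\cdot\frac{\ln(1+\varepsilon/p)}{\ln(1+\varepsilon)},$$
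where the second factor is $1/p$ at $\varepsilon=0$. The rank $r(S)\le|S|$ counts independent solutions rather than elements. The earlier guarantee is a special case. Our bound is optimal up to an absolute constant among explore-exploit algorithms, for every $\varepsilon$ and every $p\le1/8$. In a broad range of parameters it is optimal, up to a constant, among all algorithms.

## 1 Introduction

A courier drives between the same two depots every day. A few routes account for nearly all of her trips, but now and then a flood or a parade sends her through a neighborhood she will not see again for years. Her route planner should learn the usual roads. It should also forget the unusual ones, since otherwise it will end up searching the whole city.

Alabi, Kalai, Ligett, Musco, Tzamos and Vitercik [1] solved the first half of this problem. In their model there is a search space $\mathcal U$ with $n$ elements, and a solver restricted to a *pruning* $S\subseteq\mathcal U$ is correct on input $x$ exactly when $S$ contains a set $S^*(x)$. In routing, $\mathcal U$ is the edge set and $S^*(x)$ is the shortest path. With probability $p$, their algorithm *explores*: it solves the current input in full and adds $S^*(x)$ to its pruning. Otherwise it searches only the pruning. Let $S_i$ be the set searched on round $i$, and let $S^*=\bigcup_{i\le T}S^*(x_i)$. Their main result is
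$$\mathbb E[\text{mistakes}]\le\frac{(1-p)|S^*|}{p},\qquad \mathbb E\Big[\frac1T\sum_{i=1}^T|S_i|\Big]\le pn+(1-p)|S^*|.\tag{1}$$

This guarantee has two limitations. First, $S^*$ is sensitive to outliers. Take $n$ parallel edges, and let edge 1 be shortest except on rounds that are perfect squares, when the other edges take turns. The pruning $\{1\}$ is almost always right. Yet for any fixed $p$, the algorithm of [1] almost surely acquires every edge, and from then on it saves nothing. Second, (1) charges $1/p$ mistakes per element, although a route with a thousand edges is learned in one exploration.

We remove both limitations. Our algorithm stores past solutions at different *levels*, and it searches higher levels with higher probability. Each stored solution has some credit. When the expected search size is too large, every stored element charges rent to one solution containing it, and solutions that run out of credit are forgotten.

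To state the result, let $L(S)$ be the number of rounds on which the pruning $S$ is wrong. Let $r(S)$ be its *rank* (Definition 2.2), which is at most $|S|$ and at most the number of distinct sets $S^*(x_i)$ inside $S$. For $\eta\in(0,1)$, put
$$\lambda(\varepsilon,\eta)=\frac{\ln(1+\varepsilon/\eta)}{\ln(1+\varepsilon)}\quad(\varepsilon>0),\qquad\lambda(0,\eta)=\frac1\eta .$$
Given a target size $k$, a slack $\varepsilon\ge0$ and $p\in(0,1)$, our algorithm guarantees on every input sequence that
$$\mathbb E[\text{mistakes}]\le\min_{|S|\le k}\Big\{L(S)+\lambda(\varepsilon,p)\frac{r(S)}p\Big\},\qquad \mathbb E|S_i|\le pn+(1-p)\min\{(1+\varepsilon)k,\,|S^*|\}.\tag{2}$$
The excess over $L(S)$ has no further dependence on $T$, $n$ or $k$. For example:

| Expected size of the pruning | Mistakes beyond $L(S)$ |
|---|---|
| $k$ | $r(S)/p^2$ |
| $2k$ | $(r(S)/p)\log_2(1+1/p)$ |
| $(1+1/p)k$ | $2r(S)/p$ |

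Whenever $|S^*|\le(1+\varepsilon)k$, the algorithm behaves exactly like that of [1], and (1) holds with $r(S^*)$ in place of $|S^*|$ in the mistake bound. Thus $k=n$ recovers the earlier theorem, and smaller $k$ gives guarantees on sequences for which (1) promises no speedup.

Section 3 proves (2) and shows that the bookkeeping takes near-linear time. Section 4 shows that the excess term in (2) is optimal up to a constant, jointly in the rank, $p$ and $\varepsilon$, for algorithms that learn only by exploring. It also gives a lower bound for arbitrary algorithms. Section 5 allows the benchmark pruning to change over time.

### 1.1 Related work

The model and the explore-exploit scheme are due to Alabi et al. [1], and we know of no later improvement of (1) in their model. Their update rule is a form of the closure algorithm [9]. Bounding its mistakes by the length of a chain is standard, and that argument alone replaces $|S^*|$ by $r(S^*)$ in (1). Our contribution is to retain the rank when there are outliers and a size budget. Auer and Cesa-Bianchi [2] made the closure algorithm tolerate noise. Their setting has no size budget, and their bound multiplies the number of noisy labels by a dimension of the class.

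Pruning also resembles caching. We borrow credit and rent from the Landlord algorithm of Young [15] and the related algorithm of Cao and Irani [4]. Promotion through levels appears in multi-list caches [6], and comparison with a smaller cache goes back to Sleator and Tarjan [13]. Qin and Etesami [11] study requests for bundles of files. They observe every request and compete with the offline optimum, with ratios that grow with the bundle or cache size. For single-file requests, Paschos et al. [10] obtain regret $O(\sqrt{kT})$ against the best fixed cache.

From online learning we take importance weighting for label-efficient prediction [5] and rounding by a random threshold, which Hazan and Kale [8] use for submodular minimization. Together with capped multiplicative weights [14], these tools offer a natural route to the case $\varepsilon=0$ with $k$ in place of $r(S)$. We claim no novelty for that case. Two further results anticipate features of (2). Russo et al. [12] obtain regret of order $1/p^2$, for a fixed number of experts, when a $p$ fraction of the rounds supply both feedback and the best action. Bhaskara et al. [3] obtain regret $O(\ln N)$ for $N$ experts under full feedback when the learner plays the better of two. Treating all prunings as experts in such results takes exponentially many experts and introduces $\ln\binom nk$. Our algorithm is efficient, replaces this quantity by the rank, and has the optimal dependence on the slack.

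Finally, Gollapudi et al. [7] study the offline problem of finding a small set that contains most sets in a given family. They prove it NP-hard. For any $\kappa>0$, they find a set within a factor $1+1/\kappa$ in size and $1+\kappa$ in loss. Corollary 3.6 attains these factors online, up to an additive term. The hardness result does not conflict with (2), which controls size in expectation.

## 2 Model

We use the model of [1]. Let $f:X\to Y$ map instances to their correct solutions. A *repeated algorithm* receives $x_1,\dots,x_T\in X$ one at a time and answers each before seeing the next. The sequence is arbitrary but fixed in advance. We write $M_T$ for the expected number of rounds on which the answer differs from $f(x_i)$.

There is a universe $\mathcal U$ of size $n$, and each $S\subseteq\mathcal U$ defines a restricted solver $f_S$. We use $|S|$ as a proxy for its runtime. Our only assumption is the one made in [1].

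**Assumption 2.1.** For each $x\in X$ there is a set $S^*(x)\subseteq\mathcal U$ such that $f_S(x)=f(x)$ if and only if $S^*(x)\subseteq S$.

We call $S^*(x)$ the *certificate* of $x$. As in [1], an algorithm obtains the certificate when it runs the full solver $f_{\mathcal U}$. We write $S^*=\bigcup_{i=1}^TS^*(x_i)$.

**Definition 2.2 (Loss and rank).** The *loss* of $S\subseteq\mathcal U$ is $L(S)=|\{i:S^*(x_i)\not\subseteq S\}|$. Its *rank* $r(S)$ is the largest $q$ for which there are rounds $i_1<\dots<i_q$ with
$$S^*(x_{i_a})\subseteq S\quad\text{and}\quad S^*(x_{i_a})\not\subseteq\bigcup_{b<a}S^*(x_{i_b})\qquad\text{for }a=1,\dots,q.$$

Each certificate in such a sequence contributes a new element of $S$. Hence $r(S)$ is at most $|S|$, and at most the number of distinct certificates contained in $S$.

The three applications treated in [1] are as follows.

**Shortest-path routing.** The graph and the terminals $s,t$ are fixed, and an input assigns nonnegative edge weights. The universe is the edge set. The certificate is the shortest $s$-$t$ path, with ties broken canonically.

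**Linear programming.** The constraints on $d$ variables are fixed, and an input is an objective with a unique, nondegenerate optimum. The universe is the set of constraints. The certificate consists of the $d$ tight ones.

**String search.** An input is a text and a pattern. The universe is the set of starting positions. The certificate contains the first matching position, and it is empty if there is no match.

## 3 The algorithm

The parameters are a target size $k>0$, a slack $\varepsilon\ge0$, a rate $\eta\in(0,1)$, and exploration probabilities $p_1,\dots,p_T\in(0,1]$. Put $K=(1+\varepsilon)k$. Define $z_0=0$ and, for $j\ge1$,
$$y_j=\eta+(1-\eta)z_{j-1},\qquad z_j=\min\{1,(1+\varepsilon)y_j\}.$$
The $z_j$ are nondecreasing, and they serve as the probabilities of searching the different levels. The analysis uses two immediate properties:
$$\frac{z_j}{1+\varepsilon}\le y_j\le1,\qquad 1-y_j=(1-\eta)(1-z_{j-1}).\tag{3}$$

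The algorithm stores *records*. A record $R$ consists of a certificate $A_R$, a fixed level $j_R\ge1$, and a credit $w_R$. Several records may have the same certificate. The following quantities always refer to the records currently stored.

- The level $\ell(e)$ of an element is the highest level of a record containing it, or $0$ if there is none. For $A\ne\emptyset$, let $\ell(A)=\min_{e\in A}\ell(e)$.
- The set $W$ consists of the elements of positive level.
- The *owner* of $e\in W$ is the oldest record of level $\ell(e)$ containing $e$. Let $o_R$ be the number of elements that $R$ owns.
- The *load* is $Z=\sum_{e\in W}z_{\ell(e)}$.

> **Algorithm 1.** Start with no records. On round $i$:
>
> 1. If $|W|\le K$, let $\bar S_i=W$. Otherwise draw $\theta$ uniformly from $(0,1]$ and let $\bar S_i=\{e:z_{\ell(e)}\ge\theta\}$.
> 2. With probability $1-p_i$, output $f_{\bar S_i}(x_i)$ and end the round.
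> 3. Otherwise output $f_{\mathcal U}(x_i)$ and let $A=S^*(x_i)$. If $A\neq\emptyset$ and $z_{\ell(A)}<1$, store a record with certificate $A$, level $\ell(A)+1$ and credit $1/p_i$.
> 4. While $Z>K$, perform a *rent step*: let $\Delta=\min\{w_R/o_R:o_R>0\}$, subtract $\Delta o_R$ from every $w_R$, and delete the records whose credit is zero.

Each rent step deletes a record, so the loop terminates. We write $S_i$ for the set actually searched, which is $\bar S_i$ or $\mathcal U$.

The mistake bound rests on three lemmas. The first is a calculation, proved in Appendix A.

**Lemma 3.1.** *We have $\sum_{j\ge0}(1-z_j)\le\lambda(\varepsilon,\eta)$. If $\varepsilon>0$, then $z_j=1$ for all $j\ge\ln(1/\eta)/\ln(1+\varepsilon)$.*

The second is where the rank enters.

**Lemma 3.2.** *At any time, for every $S$ and $j$, at most $r(S)$ stored records have level $j$ and certificate contained in $S$.*

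*Proof.* List these records as $R_1,\dots,R_q$ in order of creation. Just before $R_a$ was created, some $e\in A_{R_a}$ had level $j-1$. Deleted records never return, so $R_1,\dots,R_{a-1}$ were all stored at that moment. They have level $j$, so none of them contains $e$. The creation rounds therefore satisfy Definition 2.2. ∎

The third holds for every outcome of the coin tosses. Let $b_R$ be the initial credit of $R$.

**Lemma 3.3.** *Suppose that $p_i\ge p>0$ for all $i$, and let $|S|\le k$. Then, summing over all records ever created,*
$$\sum_Rb_R(1-z_{j_R-1})\le\frac1{1-\eta}\sum_{R:\,A_R\not\subseteq S}b_R+\lambda(\varepsilon,\eta)\frac{r(S)}p .$$

*Proof.* Call $R$ *good* if $A_R\subseteq S$, and *bad* otherwise. Write $b_R=\pi_R+w_R$, where $\pi_R$ is the total rent paid and $w_R$ is the final credit, which is zero if $R$ was deleted.

Consider one rent step. Every $e\in W$ has exactly one owner, whose level is $\ell(e)$, and good records own only elements of $S$. By (3),
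$$\sum_Ry_{j_R}o_R=\sum_{e\in W}y_{\ell(e)}\ge\frac Z{1+\varepsilon}>k\ge\sum_{R\text{ good}}o_R.\tag{4}$$
Multiplying by $\Delta$ and summing over rent steps gives $\sum_Ry_{j_R}\pi_R\ge\sum_{R\text{ good}}\pi_R$. Equivalently,
$$\sum_R(1-y_{j_R})\pi_R\le\sum_{R\text{ bad}}\pi_R.\tag{5}$$

At the end, each level holds at most $r(S)$ good records by Lemma 3.2, and each has credit at most $1/p$. Thus
$$\sum_R(1-y_{j_R})w_R\le\sum_{R\text{ bad}}w_R+\frac{r(S)}p\sum_{j\ge1}(1-y_j).\tag{6}$$
Add (5) and (6), substitute $1-y_j=(1-\eta)(1-z_{j-1})$ on both sides, and divide by $1-\eta$. Lemma 3.1 bounds the remaining series. ∎

We can now prove the main theorem.

**Theorem 3.4.** *Suppose that $p_i\ge p>0$ for all $i$. For every input sequence and every $S\subseteq\mathcal U$ with $|S|\le k$, Algorithm 1 satisfies*
$$M_T\le(1-p)\left(\frac{L(S)}{1-\eta}+\lambda(\varepsilon,\eta)\frac{r(S)}p\right).$$
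*In particular, if $\eta=p<1$, then $M_T\le L(S)+\lambda(\varepsilon,p)\,r(S)/p$.*

*Moreover, if $|S^*|\le K$, then Algorithm 1 searches the same sets as the algorithm of [1] run with the same exploration coins, and $M_T\le(1-p)\,r(S^*)/p$.*

*Proof.* Let $\xi_i$ indicate that round $i$ explores. Using the levels at the start of round $i$, put $u_i=1-z_{\ell(S^*(x_i))}$, with $u_i=0$ if the certificate is empty. The variable $u_i$ is determined by earlier rounds, so it is independent of $\xi_i$.

Given the earlier rounds, the set $\{e:z_{\ell(e)}\ge\theta\}$ fails to contain $S^*(x_i)$ with probability exactly $u_i$. The set $W$ contains every such threshold set. In either case of Step 1, then, $\bar S_i$ fails with probability at most $u_i$. By Assumption 2.1,
$$M_T\le(1-p)\sum_i\mathbb E[u_i]=(1-p)\,\mathbb E\Big[\sum_i\frac{\xi_iu_i}{p_i}\Big]=(1-p)\,\mathbb E\Big[\sum_Rb_R(1-z_{j_R-1})\Big].\tag{7}$$
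The last equality holds because round $i$ creates a record exactly when $\xi_i=1$ and $u_i>0$, and that record has $b_R=1/p_i$ and $1-z_{j_R-1}=u_i$. Also,
$$\mathbb E\Big[\sum_{R:\,A_R\not\subseteq S}b_R\Big]\le\sum_{i:\,S^*(x_i)\not\subseteq S}\frac{\mathbb E[\xi_i]}{p_i}=L(S).\tag{8}$$
Taking expectations in Lemma 3.3 and applying (7) and (8) proves the first claim.

Now suppose that $|S^*|\le K$. Then $Z\le|W|\le K$ at all times, so nothing is deleted and $\bar S_i=W$. An explored certificate that is not stored is already contained in $W$. Hence $\bar S_i$ is the union of the previously explored certificates, as in [1]. Let $v_i$ indicate that $S^*(x_i)\not\subseteq\bar S_i$. The rounds with $\xi_iv_i=1$ satisfy Definition 2.2 for $S^*$, so $p\sum_i\mathbb E[v_i]\le\mathbb E\sum_i\xi_iv_i\le r(S^*)$. Finally, $M_T\le(1-p)\sum_i\mathbb E[v_i]$. ∎

Next we bound the work performed.

**Theorem 3.5.** *On every round,*
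$$\mathbb E|S_i|\le p_in+(1-p_i)\min\{K,|S^*|\}.$$
*Apart from running the solvers and obtaining certificates, Algorithm 1 can be implemented with*
$$O\Big(n+T+\sum_i|S_i|+\log(T+1)\sum_{i\text{ explores}}|S^*(x_i)|\Big)$$
*arithmetic and pointer operations.*

*Proof.* Step 4 ensures that every round starts with $Z\le K$. Given the earlier rounds, either $|\bar S_i|=|W|\le K$, or each $e$ belongs to $\bar S_i$ with probability $z_{\ell(e)}$ and the expected size is $Z$. Moreover, $\bar S_i\subseteq W\subseteq S^*$. This proves the size bound. Appendix A gives the implementation. ∎

Theorems 3.4 and 3.5 prove (2). Other choices of parameters give the following.

**Corollary 3.6.** *Each statement holds simultaneously for all $S$ with $|S|\le k$.*

*(a) With $p_i=1/\sqrt i$ and $T\ge2$, one can achieve $M_T\le L(S)+r(S)\sqrt T\log_2(1+\sqrt T)$ with expected average search size at most $2k+2n/\sqrt T$.*

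*(b) With $p_i=p$ and given numbers $L_0,r_0>0$, one can achieve $\mathbb E|\bar S_i|\le k$ and $M_T\le(\sqrt{L_0}+\sqrt{r_0/p})^2$ whenever $L(S)\le L_0$ and $r(S)\le r_0$.*

*(c) With $p_i=p$ and any $\kappa>0$, one can achieve $|\bar S_i|\le(1+1/\kappa)k$ with certainty and $M_T\le(1+\kappa)L(S)+2r(S)/p$.*

*(d) For any budget $B$ with $2k\le B\le n$, one can achieve $\mathbb E|S_i|\le B$ and*
$$M_T\le L(S)+\frac{8\,r(S)\,n}{B}\cdot\frac{\ln(3n/k)}{\ln(B/k)}.$$

*Proof.* For (a), take $\varepsilon=1$ and $\eta=p=1/\sqrt T$, and use $\sum_ip_i\le2\sqrt T$.

For (b), take $\varepsilon=0$ and $\eta=\sqrt{r_0/p}\big/(\sqrt{L_0}+\sqrt{r_0/p})$.

For (c), take $\varepsilon=1/\kappa$ and $\eta=1/(1+\varepsilon)$. Then $z_1=1$, so $|W|=Z\le K$ at the start of each round. Also $1/(1-\eta)=1+\kappa$, and $\lambda(\varepsilon,\eta)\le2$ because $1+\varepsilon/\eta\le(1+\varepsilon)^2$.

For (d), take $p_i=\eta=B/(4n)$ and $1+\varepsilon=3B/(4k)$. Then $1+\varepsilon/\eta\le(1+\varepsilon)/\eta=3n/k$, and $1+\varepsilon\ge\sqrt{B/k}$ because $B/k\ge2$. ∎

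### 3.1 Instantiations of Algorithm 1

In each application a full solve yields the certificate, so it remains only to bound the rank.

**Shortest-path routing.** Let $\gamma(S)$ be the number of independent cycles in $S$, ignoring directions. Represent each $s$-$t$ path by its signed unit flow. The paths in Definition 2.2 give linearly independent flows, since each uses an edge that its predecessors avoid. The space of signed $s$-$t$ flows supported on $S$ has dimension at most $\gamma(S)+1$. Hence $r(S)\le\gamma(S)+1$. For a main route with five disjoint detours, the rank is at most six, however many edges the routes contain.

**Linear programming.** The first certificate in Definition 2.2 contributes $d$ constraints, and each later one contributes at least one. Thus $r(S)\le|S|-d+1$ for $|S|\ge d$. If $d+c$ constraints determine the optimum on all but $L$ rounds, we can use $2(d+c)$ constraints in expectation on pruned rounds and make at most $L+\frac{c+1}p\log_2(1+1/p)$ expected mistakes. This bound does not depend on $d$.

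**String search.** Certificates have at most one element, so $r(S)$ is the number of positions in $S$ that ever occur as a first match. The algorithm competes with the $k$ most frequent match positions, even if every position in the text eventually occurs.

## 4 Lower bounds on the tradeoff between accuracy and runtime

We first show that the function $\lambda$ is unavoidable. On each round, an *explore-exploit algorithm* either explores, which reveals $x_i$ and outputs $f(x_i)$, or selects a set $\bar S_i$ and outputs $f_{\bar S_i}(x_i)$. Its choice may depend arbitrarily on $T$, private randomness, and the inputs of earlier exploring rounds. In this section we put $\bar S_i=\emptyset$ on exploring rounds. The algorithm has *budgets* $(p,K)$ if, on every input sequence, it explores at most $pT$ times in expectation and $\mathbb E\sum_i|\bar S_i|\le KT$. Algorithm 1 with $p_i=p$ is an example.

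Let $r$ divide $k$, and let $m=\lceil16(1+\varepsilon)(1+\varepsilon/p)\rceil$. Connect $s$ to $t$ by internally disjoint paths $P_{g,a}$, for $g\in[r]$ and $a\in[m]$, each with $k/r$ edges. Draw inputs as follows.

- Choose $a_1,\dots,a_r\in[m]$ independently and uniformly. The paths $P_{g,a_g}$ are *planted*.
- Independently on each round, choose an *active* path. With probability $4p$ it is uniform among the planted paths, and otherwise it is uniform among all $rm$ paths.
- Give weight $0$ to the edges of the active path and weight $1$ to all other edges.

**Theorem 4.1.** *Let $p\in(0,1/8]$ and $\varepsilon\ge0$, and let $r,k$ be positive integers with $r\mid k$. On the graph above, there is a horizon $T$ with the following property. For every explore-exploit algorithm with budgets $(p,(1+\varepsilon)k)$, there are an input sequence and a set $S$ with $|S|=k$ and $r(S)\le r$ such that*
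$$M_T\ge L(S)+\frac1{20000}\,\lambda(\varepsilon,p)\frac rp .$$

The horizon is chosen so that the explorations carry too little information to locate most planted paths. The proof is in Appendix B.

A general repeated algorithm may also learn by reading parts of an input. Following [1], we count one *inspection* whenever it reads the current weight of an edge. The lower bound in [1] treats $|S^*|\le2$. A direct-sum argument, also in Appendix B, extends it to larger sets.

**Theorem 4.2.** *Let $m,r\ge1$ be integers and let $T$ be a positive multiple of $2r$. On $m+1$ parallel edges, there is a distribution over input sequences with $|S^*|\le r+1$ under which every repeated algorithm satisfies*
$$\mathbb E[rm+\text{inspections}]\cdot\mathbb E[r+\text{mistakes}]\ge rmT/8.$$

Suppose an algorithm averages at most $B\le m/32$ inspections per round in expectation, and $T\ge rm/B$. Then it makes at least $rm/(16B)-r\ge rm/(32B)$ expected mistakes, although $S^*$ has loss zero and rank at most $r+1$. Since $n=m+1$, Corollary 3.6(d) is optimal among all repeated algorithms in this range of $B$, up to a factor $O(\ln(n/k)/\ln(B/k))$. This factor is constant whenever $B/k\ge(n/k)^\delta$ for a fixed $\delta>0$.

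## 5 Prunings that change over time

With positive slack, Algorithm 1 also competes with a benchmark that changes. It does not need to know when or how often the changes occur.

**Theorem 5.1.** *Let $\varepsilon>0$, $\eta=p<1$ and $p_i\ge p$ for all $i$, and put $H=\lceil\ln(1/p)/\ln(1+\varepsilon)\rceil$. Partition $[T]$ into intervals $I_1,\dots,I_q$, and choose sets $S^{(1)},\dots,S^{(q)}$ of size at most $k$. Let $L_a$ and $r_a$ be the loss and rank of $S^{(a)}$ on the inputs of $I_a$. Then*
$$M_T\le\sum_{a=1}^q\Big(L_a+\frac{Hr_a}p\Big).$$

*Proof.* Call a record created during $I_a$ good if its certificate lies in $S^{(a)}$, and bad otherwise. For a good record $R$, let $\pi'_R$ be the rent it pays during the interval in which it was created.

In a rent step during $I_a$, the good records created during $I_a$ own at most $k$ elements. The calculation in (4) therefore gives $\sum_Ry_{j_R}\pi_R\ge\sum_{R\text{ good}}\pi'_R$. Since $b_R\ge\pi_R$,
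$$\sum_R(1-y_{j_R})b_R\le\sum_{R\text{ bad}}b_R+\sum_{R\text{ good}}(b_R-\pi'_R).$$
By (3), (7) and $\eta=p$, the expectation of the left side is at least $M_T$. As in (8), the first sum on the right has expectation at most $\sum_aL_a$.

The quantity $b_R-\pi'_R$ is the credit that $R$ has at the end of its interval. By Lemma 3.1, no record has level above $H$. By the proof of Lemma 3.2, each level holds at most $r_a$ good records created during $I_a$. Hence the second sum is at most $\sum_aHr_a/p$. ∎

For example, suppose that each of $n\ge2$ parallel edges is shortest for $T/n$ consecutive rounds. With $k=1$, $p_i=p=n^{-1/2}$ and $1+\varepsilon=\sqrt n$, Algorithm 1 makes at most $n/p$ expected mistakes and searches at most $2\sqrt n$ edges per round in expectation. The algorithm of [1] has the same bound of $n/p$, but its average search size exceeds $n/2$ as $T\to\infty$.

## 6 Conclusion

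A repeated computation can be pruned nearly as well as by the best small set in hindsight, even when that set is sometimes wrong. The price depends on the rank of the set, and we have determined it up to a constant for explore-exploit algorithms. For general algorithms, a gap of at most a logarithmic factor remains when the search budget is very close to $k$. Closing it from above would require learning from pruned rounds. We have also kept the assumption of unique solutions, and the question raised in [1] about multiple or approximate solutions is not addressed here.

## A Proofs from Section 3

**Proof of Lemma 3.1.** If $\varepsilon=0$, then $1-z_j=(1-\eta)^j$ and the sum is $1/\eta$.

Let $\varepsilon>0$ and $c=1+\varepsilon$. Since $y_1=\eta$ and $y_j\ge z_{j-1}$, induction gives $z_j\ge\min\{1,c^j\eta\}$ for $j\ge1$. This proves the second claim.

Let $J\ge1$ be the first index with $z_J=1$, and put $V(z)=1+\varepsilon z/(c\eta)$. For $1\le j<J$, write $z=z_{j-1}$ and $u=1-z$. Then
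$$z_j-z=c\eta u+\varepsilon z\ge u(c\eta+\varepsilon z),$$
so $V(z_j)\ge(1+\varepsilon u)V(z)\ge c^uV(z)$. The last step uses $(1+\varepsilon)^u\le1+\varepsilon u$ for $u\in[0,1]$.

Multiply these inequalities, using $V(z_0)=1$. Now writing $z=z_{J-1}$ and $u=1-z$, we obtain
$$c^{\sum_{j=0}^{J-1}(1-z_j)}\le(1+\varepsilon u)V(z)=1+\varepsilon u+\frac{1+\varepsilon u}{c}\cdot\frac{\varepsilon z}\eta\le1+\varepsilon u+\frac{\varepsilon z}\eta\le1+\frac\varepsilon\eta .$$
Taking logarithms proves the first claim. ∎

**Implementation for Theorem 3.5.** There are at most $T$ records, and no level exceeds $T$. We compute $z_j$ when level $j$ is first used. Besides counters for $Z$ and $|W|$, we maintain the following structures.

- Each element has a balanced search tree of the records containing it, ordered by level and age. This identifies its level and owner.
- Each positive level has a doubly linked list of its elements. The nonempty levels are kept in a balanced search tree and linked in decreasing order.
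- A clock holds the sum of the values $\Delta$ so far. Each record stores $o_R$, together with its credit and the clock value at the last change of $o_R$. Records with $o_R>0$ are kept in a heap, keyed by the clock value at which their credit will run out.

A rent step advances the clock to the smallest key, extracts all records with that key, and deletes them. Creating or deleting $R$ can change only the levels and owners of elements of $A_R$. Each change of owner affects two records, so the update takes $O(|A_R|\log(T+1))$ operations. Each record is created once and deleted at most once. Computing $\ell(A)$ for an explored certificate takes $O(|A|\log(T+1))$ operations.

Finally, $\bar S_i$ is needed only on rounds that do not explore. Scanning the nonempty levels from the top lists it in $O(1+|\bar S_i|)$ operations. Initialization takes $O(n)$. ∎

## B Proofs of the lower bounds

**Proof of Theorem 4.1.** Put
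$$\beta=4p,\qquad\Lambda=\ln\frac m{1+\varepsilon},\qquad G=\ln(1+8pm),\qquad T=\Big\lfloor\frac{r\Lambda}{16p^2G}\Big\rfloor .$$
The definition of $m$ gives
$$\Lambda\ge\ln16+\ln(1+\varepsilon/p),\qquad\varepsilon/m\le p/16.\tag{9}$$
Also $m\ge16(1+\varepsilon)^2$, so $\Lambda\ge\frac12\ln(16m)\ge G/2$. The number inside the floor is therefore at least $1/(32p^2)\ge2$, and
$$T\ge\frac{r\Lambda}{32p^2G}.\tag{10}$$
Let $S$ be the union of the planted paths. The certificate on each round is the active path, so $|S|=k$ and $r(S)\le r$.

*Step 1: the algorithm receives little information.* Let $\mathbf a=(a_1,\dots,a_r)$. Let $\nu_{\mathbf a}$ be the law of the active path given $\mathbf a$, and let $\mu$ be uniform on all paths. The ratio $\nu_{\mathbf a}/\mu$ equals $1-\beta+\beta m$ on planted paths and $1-\beta$ elsewhere. Since $\beta\le1/2$,
$$\mathrm{KL}(\nu_{\mathbf a}\|\mu)\le\mathrm{KL}(\nu_{\mathbf a}\|\mu)+\mathrm{KL}(\mu\|\nu_{\mathbf a})=\beta\Big(1-\frac1m\Big)\ln\Big(1+\frac{\beta m}{1-\beta}\Big)\le4pG.$$

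Let the transcript $\mathcal T$ consist of the private randomness and the observation on each round, which is $x_i$ if the round explores and a blank otherwise. The decision to explore is determined by the preceding transcript, so a blank carries no further information about $\mathbf a$. Given $\mathbf a$ and the preceding transcript, an explored input has law $\nu_{\mathbf a}$. Its conditional mutual information with $\mathbf a$ is thus at most $\max_{\mathbf a}\mathrm{KL}(\nu_{\mathbf a}\|\mu)$. Independence of the $a_g$, the chain rule and the exploration budget give
$$\sum_{g=1}^rI(a_g;\mathcal T)\le I(\mathbf a;\mathcal T)\le pT\cdot4pG\le\frac{r\Lambda}4.\tag{11}$$

*Step 2: the pruning omits half of the planted paths on average.* Let $N_{g,i}$ be the number of $a\in[m]$ with $P_{g,a}\subseteq\bar S_i$. Define
$$\phi_{g,i}=\Pr[P_{g,a_g}\subseteq\bar S_i],\qquad\psi_{g,i}=\mathbb E[N_{g,i}]/m,$$
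and let $\phi$ and $\psi$ be their averages over $g\in[r]$ and $i\in[T]$. The paths are edge-disjoint, so $\sum_gN_{g,i}\le|\bar S_i|\,r/k$. The size budget then gives $\psi\le(1+\varepsilon)/m=e^{-\Lambda}$.

The set $\bar S_i$ is a function of $\mathcal T$. Hence $\psi_{g,i}$ is the probability of the event $P_{g,a_g}\subseteq\bar S_i$ when $a_g$ and $\mathcal T$ are drawn independently from their marginals. Write $\mathrm{kl}$ for the divergence between Bernoulli laws. Data processing gives $\mathrm{kl}(\phi_{g,i}\|\psi_{g,i})\le I(a_g;\mathcal T)$. By joint convexity and (11), $\mathrm{kl}(\phi\|\psi)\le\Lambda/4$.

Binary entropy is at most $\ln2$, so $\mathrm{kl}(\phi\|\psi)\ge\phi\Lambda-\ln2$. By (9), $\ln2\le\Lambda/4$. Therefore $\phi\le1/2$.

*Step 3: counting correct answers.* Given $\mathbf a$, the input $x_i$ is independent of $\bar S_i$. The algorithm's expected number of correct answers is thus at most
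$$T\big(p+\beta\phi+(1-\beta)\psi\big)\le T\Big(p+\frac\beta2+(1-\beta)\frac{1+\varepsilon}m\Big).$$
The pruning $S$ is correct on $T(\beta+(1-\beta)/m)$ rounds in expectation. Subtracting, and using (9) and (10),
$$\mathbb E[M_T-L(S)]\ge T\Big(\frac\beta2-p-\frac\varepsilon m\Big)\ge\frac{pT}2\ge\frac r{64p}\cdot\frac\Lambda G .\tag{12}$$

*Step 4: comparison with $\lambda$.* We have $m\le17(1+\varepsilon)(1+\varepsilon/p)$, and hence $8pm\le136(1+\varepsilon)(p+\varepsilon)$.

If $\varepsilon\ge p$, then $1+8pm\le(1+\varepsilon)(1+272\varepsilon)\le(1+\varepsilon)^{273}$. Together with (9), this gives $\Lambda/G\ge\lambda(\varepsilon,p)/273$.

If $\varepsilon<p$, then $G\le8pm\le306p$ and $\Lambda\ge2$, so $\Lambda/G\ge1/(153p)$. Bernoulli's inequality gives $\lambda(\varepsilon,p)\le1/p$, so again $\Lambda/G\ge\lambda(\varepsilon,p)/273$.

Since $64\cdot273<20000$, (12) shows that some choice of $\mathbf a$ and of the inputs satisfies the theorem. ∎

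**Proof of Theorem 4.2.** We use the following result of Alabi et al. [1, Section 4]. For $m\ge1$ and even $\tau\ge2$, there is a distribution $\mu_{m,\tau}$ over sequences of $\tau$ weightings of $m+1$ parallel edges with two properties. In each sequence, only edge $m+1$ and at most one other edge are ever shortest. Moreover, every randomized repeated algorithm satisfies
$$\mathbb E[m+\text{inspections}]\cdot\mathbb E[1+\text{mistakes}]\ge m\tau/8 .$$

Concatenate $r$ independent draws from $\mu_{m,T/r}$. Then $|S^*|\le r+1$. Fix an algorithm. Let $C_a$ be $m$ plus its expected number of inspections in block $a$, and let $D_a$ be $1$ plus its expected number of mistakes there. Its behavior on block $a$ is that of a randomized repeated algorithm for $\mu_{m,T/r}$, which simulates the earlier blocks using private randomness. Hence $C_aD_a\ge mT/(8r)$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_{a=1}^rC_a\Big)\Big(\sum_{a=1}^rD_a\Big)\ge\Big(\sum_{a=1}^r\sqrt{C_aD_a}\Big)^2\ge\frac{rmT}8 .\qquad∎$$
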